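\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{A Short Convergence Proof of Nested SGD for Generalized Sinkhorn Distance-Regularized Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust optimization (DRO) regularized by a generalized Sinkhorn distance has a nested dual problem, with one scalar dual variable for each data sample. Yang, Zhou and Lu (2025) proved that a nested stochastic gradient descent (SGD) algorithm brings the expected squared gradient norm of this problem down to $7\eps^2$ in $\mathcal{O}(\eps^{-4})$ outer iterations, even for nonconvex and unbounded losses. This paper gives a short, self-contained proof of their theorem, with the same algorithm, learning rate and iteration count, and with $3\eps^2$ in place of $7\eps^2$. One two-sided inequality for a scalar convex function replaces the envelope theorem and the smoothness lemmas. A pointwise bound replaces the decomposition of the gradient variance, and a single SGD estimate serves both loops. A direct proof of the dual formulation is also included.
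\end{abstract}

\noindent\textbf{Keywords:} Distributionally Robust Optimization; Sinkhorn Distance; Nested Stochastic Optimization; Biased Stochastic Gradients.

\section{Introduction}

A model fitted by minimizing its average training loss may perform poorly once the data distribution changes. Distributionally robust optimization (DRO) guards against this by letting an adversary move the distribution, at a price that grows with the distance moved.

The choice of distance determines both the power of the adversary and the cost of training. An $f$-divergence leads to a dual problem with one extra scalar variable, but it only lets the adversary reweight the nominal data \citep{levy,jin}. The Sinkhorn distance also lets the adversary move mass to new points \citep{cuturi,wang}. \citet{yang} study a generalized Sinkhorn distance, in which transport is regularized by an $f$-divergence. Its dual has one scalar variable per nominal sample. Their main theorem states that a nested SGD algorithm, which estimates this variable in an inner loop, finds an $\mathcal{O}(\eps)$-stationary point in $\mathcal{O}(\eps^{-4})$ outer iterations.

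Their proof works with differences of gradient vectors. It imports an envelope theorem from \citet{jin}, proves a directional smoothness property, and integrates it along a segment to obtain a descent inequality. It then splits the variance of the gradient estimator into two parts and bounds each with independent copies of the samples. The two loops are analyzed separately.

In this work, we argue with function values and scalar weights instead. The gradient estimator is a loss gradient multiplied by a nonnegative weight, and the inner loop tries to give that weight mean one. When the mean is exactly one, the dual variable drops out of the tangent inequality for the objective. This traps the outer objective between two quadratics with the same linear part, which gives its gradient and its descent inequality at once.

\subsection{Summary of Contributions}
\begin{itemize}
\item We prove the convergence theorem of \citet{yang}, including the analysis of the inner loop, without using any lemma from earlier work (Theorem~\ref{thm:main}). The whole argument consists of the displays \eqref{eq:key} and \eqref{eq:var} and the short Appendices~\ref{app:expansion}--\ref{app:main}.
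\item The statement becomes slightly stronger. The constant $7$ improves to $3$, one of the three variance assumptions is dropped, and the inner problem need not have a minimizer.
\item We derive the dual formulation by exhibiting nearly worst-case densities (Theorem~\ref{thm:dual}). This part is independent of the convergence proof.
\end{itemize}

\section{Related Work}

\textsl{\textbf{DRO.}} For a fixed nominal sample, the inner value is an optimized certainty equivalent \citep{bental}, or equivalently an $f$-divergence regularized DRO objective \citep{levy}. For nonconvex losses, \citet{jin} prove its gradient formula (their Lemma~2.6) and show that an inexact dual variable suffices to certify stationarity (their Theorem~2.7). \citet{gupte} obtain the gradient formula for twice differentiable utilities. Two classical ideas underlie our derivation. A worst-case density is a subgradient of a convex risk functional \citep{rs}, and matching quadratic bounds from above and below force differentiability \citep{cs}.

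\textsl{\textbf{Sinkhorn Distance.}} \citet{cuturi} popularized entropic regularization of optimal transport. \citet{wang} prove strong duality for the corresponding DRO problem by constructing the worst-case distribution, and our duality proof follows that strategy. Analogous densities appear in transport regularized by a general $f$-divergence; see \citet{gen}.

\textsl{\textbf{Algorithms for Solving DRO.}} The closest work is \citet{yang}. The algorithms and the convergence theorem below are theirs, and we know of no other proof of that theorem. We keep two of their ideas: freezing the dual variable to obtain an upper bound, and using monotonicity of the weights to control the bias. Our SGD estimate is a special case of Lemmas~2 and~3 of \citet{as}, which extend the analysis of \citet{gl} to biased gradients. We include its proof.

\section{Notations}

We write $\zeta\sim\PP$ for a nominal sample and $\xi\sim\nu$ for an independent sample from a reference probability measure. Subscripts on $\E$ and $\Var$ indicate the variables being integrated. The loss is $\ell(x;\xi)$ with $x\in\R^d$, the transport cost is $c(\zeta,\xi)$, and both are measurable. The regularization parameters are $\lambda,\beta>0$, and $\|\cdot\|$ is the Euclidean norm. The function $f:[0,\infty)\to(-\infty,\infty]$ is convex with $f(1)=0$, and $f^*$ is its conjugate. We abbreviate
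\[
Z=\ell(x;\xi)-\lambda c(\zeta,\xi),\qquad
\varphi(u)=\lambda\beta f^*\Big(\frac{u}{\lambda\beta}\Big)=\sup_{s\ge0}\{su-\lambda\beta f(s)\}.
\]
The last expression shows that $\varphi$ is convex and nondecreasing, and the choice $s=1$ gives $\varphi(u)\ge u$.

\section{Regularized Nonconvex DRO with Generalized Sinkhorn Distance}

This section recalls the robust problem and the dual objective on which the algorithm runs.

\subsection{Problem Formulation}

\begin{definition}[Generalized Sinkhorn distance; \citealp{yang}]
For a distribution $\QQ$, let
\[
W_\beta(\PP,\QQ)=\inf_w\ \E_{\zeta,\xi}\big[w\,c(\zeta,\xi)+\beta f(w)\big],
\]
where $w=w(\zeta,\xi)$ ranges over the densities, with respect to $\PP\otimes\nu$, of couplings of $\PP$ and $\QQ$.
\end{definition}

The regularized DRO problem is $\min_x\sup_{\QQ}\{\E_{\QQ}[\ell(x;\cdot)]-\lambda W_\beta(\PP,\QQ)\}$. Since $w$ determines $\QQ$, the supremum over $\QQ$ is
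\begin{equation}\label{eq:primal}
\sup\Big\{\E_{\zeta,\xi}\big[wZ-\lambda\beta f(w)\big]\ :\ w\ge0,\ \ \E_\xi w=1\text{ for $\PP$-a.e. }\zeta\Big\}.
\end{equation}
We admit only densities for which $w\ell$ and $wc$ are integrable, so that the objective is defined.

\subsection{Dual Formulation}

Define the inner objective, its value, and the outer objective by
\begin{equation}\label{eq:dual}
\cL_\zeta(x,\eta)=\eta+\E_\xi\,\varphi(Z-\eta),\qquad
\Psi_\zeta(x)=\inf_{\eta\in\R}\cL_\zeta(x,\eta),\qquad
\Phi(x)=\E_\zeta\Psi_\zeta(x).
\end{equation}
The next result is the duality theorem of \citet{yang}, with its regularity conditions made explicit (see Appendix~\ref{app:dual} for the proof).

\begin{theorem}[Dual formulation]\label{thm:dual}
Suppose that $\ell(x;\cdot)$ and $c$ are integrable under $\PP\otimes\nu$ and that $f$ is finite near $1$. Then \eqref{eq:primal} equals $\Phi(x)$.
\end{theorem}

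If $f$ is not finite near $1$, the adversary's only choice is $w\equiv1$. The rest of the paper concerns $\Phi$ alone and uses neither this theorem nor its conditions.

\section{Solving the Dual Problem via Scalar Weights}

We work under the following hypotheses of \citet{yang}, in which all constants are positive.

\begin{assumption}\label{a1}
Each $\ell(\cdot;\xi)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient. The conjugate $f^*$ has an $M$-Lipschitz derivative. The function $\Phi$ is finite and bounded below.
\end{assumption}

\begin{assumption}\label{a2}
For all $x$ and $\zeta$, we have $\Var_\xi\ell(x;\xi)\le\sigma^2$ and $\Var_\xi c(\zeta,\xi)\le\delta^2$.
\end{assumption}

They also assume a bound on $\Var_\zeta c(\zeta,\xi)$, which we do not need. We use their constants
\[
K'=\frac{M}{\lambda\beta},\qquad K=L+G^2K',\qquad R_2=2(K')^2(\sigma^2+\lambda^2\delta^2),\qquad R_1=8G^2+12G^2R_2.
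\]
The derivative $\varphi'$ is $K'$-Lipschitz, so $\varphi$ grows at most quadratically. Together with $\varphi(u)\ge u$, this gives $\E_\xi Z\le\cL_\zeta(x,\eta)<\infty$. For fixed $x$ and $\zeta$, define the \emph{weight} and its \emph{normalization error} by
\[
w_\eta=\varphi'(Z-\eta)\ge0,\qquad h(\eta)=1-\E_\xi w_\eta .
\]

Convexity and smoothness of $\varphi$ give $0\le\varphi(u+v)-\varphi(u)-\varphi'(u)v\le\frac{K'}2v^2$. For $y\in\R^d$ and $\eta,\eta'\in\R$, put $H=\ell(y;\xi)-\ell(x;\xi)$, take $u=Z-\eta$ and $v=H-\eta'+\eta$, and average over $\xi$:
\begin{equation}\label{eq:key}
0\le\cL_\zeta(y,\eta')-\cL_\zeta(x,\eta)-\E_\xi[w_\eta H]-h(\eta)(\eta'-\eta)\le\frac{K'}2\,\E_\xi(H-\eta'+\eta)^2 .
\end{equation}
For $y=x$, this says that $\cL_\zeta(x,\cdot)$ has derivative $h$ and obeys the descent inequality with constant $K'$. At a zero of $h$, it yields the following lemma (see Appendix~\ref{app:expansion} for the proof).

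\begin{lemma}[Expansion and gradient error]\label{lem:expansion}
Under Assumptions~\ref{a1} and~\ref{a2}, the functions $\Psi_\zeta$ and $\Phi$ are differentiable and $\nabla\Phi=\E_\zeta\nabla\Psi_\zeta$. For all $x,y,\zeta,\eta$,
\begin{align}
\big|\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle\big|&\le\frac K2\|y-x\|^2,\label{eq:descent}\\
\big\|\E_\xi[w_\eta\nabla\ell(x;\xi)]-\nabla\Psi_\zeta(x)\big\|&\le G\,|h(\eta)|.\label{eq:bias}
\end{align}
\end{lemma}

\begin{remark}[Technical Novelty]
The usual obstacle to differentiating $\Psi_\zeta$ is that its inner minimizer moves with $x$ and need not be unique. When $h(\eta)=0$, the lower bound that \eqref{eq:key} gives for $\cL_\zeta(y,\eta')$ does not depend on $\eta'$. We therefore never need to locate a minimizer at $y$. The upper bound is already a statement about function values, so no smoothness estimate for the gradient of $\cL_\zeta$ is needed either.
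\end{remark}

\section{Algorithm design and convergence analysis}

Both loops are covered by one standard estimate (see Appendix~\ref{app:sgd} for the proof).

\begin{lemma}[SGD with bias; \citealp{as}]\label{lem:sgd}
Let $F:\R^n\to\R$ be differentiable and bounded below, with
$F(v)\le F(u)+\langle\nabla F(u),v-u\rangle+\frac\Lambda2\|v-u\|^2$ for all $u,v$.
Fix $u_0$ and let $u_{k+1}=u_k-ag_k$, where $0<a\le1/\Lambda$. Suppose that, conditionally on the past, $g_k$ has mean $\bar g_k$ with $\|\bar g_k-\nabla F(u_k)\|\le b$, and $\|g_k-\bar g_k\|^2$ has mean at most $V$. Then, for every $N\ge1$,
\[
\frac1N\sum_{k=0}^{N-1}\E\|\nabla F(u_k)\|^2\le\frac{2(F(u_0)-\inf F)}{aN}+b^2+\Lambda aV .
\]
\end{lemma}

\subsection{Inexact Estimation of Inner Minimizer via SGD}

The inner loop of \citet{yang} is Algorithm~\ref{alg:inner}.

\begin{algorithm}[ht]
\caption{Inner SGD}\label{alg:inner}
\begin{algorithmic}
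\STATE \textbf{Input:} $x$, $\zeta$, starting point $\eta^0$, learning rate $\alpha$, length $D\ge1$.
\FOR{$k=0,\dots,D-1$}
\STATE Draw a fresh $\xi\sim\nu$ and set $\eta^{k+1}=\eta^k-\alpha(1-w_{\eta^k})$.
\ENDFOR
\STATE \textbf{Output:} $\tilde\eta$, chosen uniformly from $\eta^0,\dots,\eta^{D-1}$.
\end{algorithmic}
\end{algorithm}

Its only noise comes from the weight. A variance is at most the mean squared distance to any constant, so for every $\eta$,
\begin{equation}\label{eq:var}
\Var_\xi w_\eta\le\E_\xi\big(\varphi'(Z-\eta)-\varphi'(\E_\xi Z-\eta)\big)^2\le(K')^2\Var_\xi Z\le R_2 .
\end{equation}
Lemma~\ref{lem:sgd} now gives the following guarantee (see Appendix~\ref{app:inner} for the proof).

\begin{corollary}[Convergence of Algorithm~\ref{alg:inner}]\label{cor:inner}
Under Assumptions~\ref{a1} and~\ref{a2}, fix $\eps>0$, put $\tilde\eps=\eps/G$, and let $\widehat\Delta\ge\cL_\zeta(x,\eta^0)-\Psi_\zeta(x)$. If
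\[
0<\alpha\le\min\Big\{\frac1{K'},\frac{\tilde\eps^2}{K'R_2}\Big\}
\qquad\text{and}\qquad D\ge\frac{2\widehat\Delta}{\alpha\tilde\eps^2},
\]
then
\begin{equation}\label{eq:inner}
\E_{\tilde\eta}\,h(\tilde\eta)^2\le2\eps^2/G^2 .
\end{equation}
\end{corollary}

The largest admissible $\alpha$ is the learning rate stated by \citet{yang}. With that rate and $\tilde\eps^2\le R_2$, the condition on $D$ reads $D\ge2\widehat\Delta K'R_2G^4\eps^{-4}$, which is their inner complexity. Their outer analysis requires \eqref{eq:inner} without the factor $2$, so every inner solution that meets their requirement also meets ours.

\subsection{Nested SGD and its convergence analysis}

Algorithm~\ref{alg:outer} is their outer loop with batch size one, as in their theorem.

\begin{algorithm}[ht]
\caption{Nested SGD}\label{alg:outer}
\begin{algorithmic}
\STATE \textbf{Input:} starting point $x_0$, learning rate $\gamma$, length $T\ge1$.
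\FOR{$t=0,\dots,T-1$}
\STATE Draw a fresh $\zeta\sim\PP$ and run Algorithm~\ref{alg:inner} at $(x_t,\zeta)$ to obtain $\tilde\eta$.
\STATE Draw a fresh $\xi\sim\nu$ and set $\hat g_t=\varphi'\big(\ell(x_t;\xi)-\lambda c(\zeta,\xi)-\tilde\eta\big)\nabla\ell(x_t;\xi)$.
\STATE Set $x_{t+1}=x_t-\gamma\hat g_t$.
\ENDFOR
\STATE \textbf{Output:} $x_{\tilde t}$, with $\tilde t$ uniform on $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

We can now state the main theorem (see Appendix~\ref{app:main} for the proof).

\begin{theorem}[Convergence of Algorithm~\ref{alg:outer}]\label{thm:main}
Under Assumptions~\ref{a1} and~\ref{a2}, fix $\eps>0$ and put $\Delta=\Phi(x_0)-\inf\Phi$. Tune each inner call as in Corollary~\ref{cor:inner}, or use any inner routine that guarantees \eqref{eq:inner}. If
\[
\gamma=\min\Big\{\frac1{24K},\frac{\eps^2}{2KR_1}\Big\}
\qquad\text{and}\qquad
T\ge\max\big\{96\Delta K\eps^{-2},\,8\Delta KR_1\eps^{-4}\big\},
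\]
then
\[
\E\|\nabla\Phi(x_{\tilde t})\|^2\le3\eps^2 .
\]
\end{theorem}

Suppose, as in the complexity count of \citet{yang}, that one $\widehat\Delta$ bounds the initial gap of every inner call. The algorithm draws $T(D+2)$ samples, so we also recover their total sample complexity $\mathcal{O}(\Delta\widehat\Delta KK'R_1R_2G^4\eps^{-8})$ as $\eps\to0$.

\begin{remark}[Mini-batches]
\citet{yang} also state the count $T\times D=\mathcal{O}(\eps^{-4})$ for batches of size $B=\Theta(\eps^{-2})$. Lemma~\ref{lem:sgd} gives this count, with $\alpha=1/K'$ and $\gamma=1/K$, if each loop averages $B$ independent copies of its estimator, because averaging divides $V$ by $B$.

Each outer copy then needs its own $\zeta$ and its own inner run. Their batches share one $\zeta$, and in that case the variance need not decay like $1/B$. For example, let $\PP=\nu$ be uniform on $\{\pm1\}$, $\ell=\xi\sin x$, $c=|\zeta-\xi|$, $f(s)=(s-1)^2$ and $\lambda=\beta=1$. At $x=0$ the exact weight is $1+\zeta\xi/2$, so the estimator has conditional mean $\zeta/2$ and variance at least $1/4$ for every $B$. This does not affect their main theorem, where $B=1$.
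\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

By \eqref{eq:descent}, Lemma~\ref{lem:sgd} applies to $\Phi$, and it remains to find $b$ and $V$. Both are controlled by the normalization error. The bias is at most $G\,\E|h(\tilde\eta)|$ by \eqref{eq:bias}. Since $\|\hat g_t\|\le Gw_{\tilde\eta}$, the second moment is at most $G^2(R_2+\E(1-h(\tilde\eta))^2)$ by \eqref{eq:var}. Substituting \eqref{eq:inner} gives the theorem.

\section{Conclusion}

The convergence of Nested SGD rests on three properties of the weight $\varphi'(Z-\eta)$: it is nonnegative, monotone in $\eta$, and Lipschitz in $Z$. Working with this scalar reduces the analysis of \citet{yang} to one convexity inequality and two applications of a standard SGD estimate. The algorithm is unchanged, and we refer to their paper for experiments.

\appendix

\section{Proof of Theorem~\ref{thm:dual}}\label{app:dual}

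This appendix is not used in the convergence proof.

\begin{proof}
The definition of $\varphi$ gives $wZ-\lambda\beta f(w)\le\varphi(Z-\eta)+\eta w$. For a feasible $w$, average over $\xi$, minimize over $\eta$, and average over $\zeta$. This shows that \eqref{eq:primal} is at most $\Phi(x)$.

For the converse, choose compact intervals $I_n$ that contain $1$ in their interiors and increase to the interior of $\{f<\infty\}$. Let $f_n(s)=f(s)+(s-1)^2/n$ on $I_n$ and $f_n=\infty$ elsewhere. Define $\varphi_n,\cL^n_\zeta,\Psi^n_\zeta$ from $f_n$. As $f_n$ is continuous and strictly convex on $I_n$, the function $\varphi_n$ is continuously differentiable, and $\varphi_n'(u)\in I_n$ is the maximizer in its definition.

Fix $\zeta$ with $\E_\xi|Z|<\infty$. For each $s\in I_n$ we have $\cL^n_\zeta(x,\eta)\ge(1-s)\eta+s\,\E_\xi Z-\lambda\beta f_n(s)$, so $\cL^n_\zeta(x,\cdot)$ is coercive. Its least minimizer $\eta_n(\zeta)$ is measurable, because $\eta_n(\zeta)\le a$ exactly when $\E_\xi\varphi_n'(Z-a)\le1$. The function $w_n=\varphi_n'(Z-\eta_n(\zeta))$ is bounded and nonnegative, and first-order optimality gives $\E_\xi w_n=1$. Hence $w_n$ is feasible, and
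\[
\E_\xi[w_nZ-\lambda\beta f(w_n)]\ge\E_\xi[w_nZ-\lambda\beta f_n(w_n)]=\Psi^n_\zeta(x).
\]

It remains to let $n\to\infty$. We have $\varphi_n\uparrow\varphi$, since convexity of $f$ allows the endpoints of $\{f<\infty\}$ to be omitted from the supremum defining $\varphi$. Thus $\cL^n_\zeta\uparrow\cL_\zeta$ by monotone convergence, and $m=\lim_n\Psi^n_\zeta(x)\le\Psi_\zeta(x)$. If $m<\infty$, the sets $\{\eta:\cL^n_\zeta(x,\eta)\le m\}$ are nonempty, compact and nested, and a common point has $\cL_\zeta(x,\eta)\le m$. So $m=\Psi_\zeta(x)$ in all cases. Finally $\Psi^n_\zeta(x)\ge\E_\xi Z$, and monotone convergence gives $\E_\zeta\Psi^n_\zeta(x)\uparrow\Phi(x)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:expansion}}\label{app:expansion}

\begin{proof}
Fix $x$ and $\zeta$. Suppose first that $h(\eta^*)=0$ for some $\eta^*$. By \eqref{eq:key} with $y=x$, this says that $\eta^*$ is an inner minimizer, whose existence \citet{yang} take for granted. Put $w^*=w_{\eta^*}$, so that $w^*\ge0$ and $\E_\xi w^*=1$. Take $\eta=\eta^*$ in \eqref{eq:key}. Using the lower bound for every $\eta'$ and the upper bound for $\eta'=\eta^*$, we get
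\begin{equation}\label{eq:sandwich}
0\le\Psi_\zeta(y)-\Psi_\zeta(x)-\E_\xi[w^*H]\le\frac{K'}2\,\E_\xi H^2 .
\end{equation}
Assumption~\ref{a1} gives $|H|\le G\|y-x\|$ and $|H-\langle\nabla\ell(x;\xi),y-x\rangle|\le\frac L2\|y-x\|^2$. Since $w^*$ is a probability density, it follows that
\[
\big|\Psi_\zeta(y)-\Psi_\zeta(x)-\langle\E_\xi[w^*\nabla\ell(x;\xi)],y-x\rangle\big|\le\frac K2\|y-x\|^2 .
\]
Hence $\nabla\Psi_\zeta(x)=\E_\xi[w^*\nabla\ell(x;\xi)]$. This vector has norm at most $G$, and it is measurable in $\zeta$ as a limit of difference quotients. Averaging the last display over $\zeta$ proves $\nabla\Phi=\E_\zeta\nabla\Psi_\zeta$ and \eqref{eq:descent}.

For each $\eta$, the difference $w_\eta-w^*$ has one sign for all $\xi$, because $\varphi'$ is monotone. This gives \eqref{eq:bias}:
\[
\big\|\E_\xi[(w_\eta-w^*)\nabla\ell(x;\xi)]\big\|\le G\,\E_\xi|w_\eta-w^*|=G\,|\E_\xi w_\eta-1| .
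\]

Now suppose that $h$ has no zero. The continuous function $\eta\mapsto\E_\xi w_\eta$ has limits $\sup\varphi'$ and $\inf\varphi'$ at $-\infty$ and $+\infty$, so $\varphi'-1$ cannot take both signs. Thus $\psi(u)=\varphi(u)-u\ge0$ is monotone. Since $\cL_\zeta(x,\eta)=\E_\xi Z+\E_\xi\psi(Z-\eta)$, dominated convergence gives $\Psi_\zeta(x)=\E_\xi Z+\inf\psi$, and likewise at every $y$. Therefore \eqref{eq:sandwich} holds with $w^*\equiv1$. As $w_\eta-1$ has one sign, the rest of the argument applies unchanged.
\end{proof}

\section{Proof of Lemma~\ref{lem:sgd}}\label{app:sgd}

\begin{proof}
Write $\E_k$ for expectation given the past. Since $\E_k\|g_k\|^2\le\|\bar g_k\|^2+V$ and $\Lambda a\le1$,
\begin{align*}
\E_kF(u_{k+1})-F(u_k)&\le-a\langle\nabla F(u_k),\bar g_k\rangle+\frac a2\|\bar g_k\|^2+\frac{\Lambda a^2V}2\\
&=\frac a2\Big(\|\bar g_k-\nabla F(u_k)\|^2-\|\nabla F(u_k)\|^2+\Lambda aV\Big).
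\end{align*}
Bound the first term in the bracket by $b^2$, take expectations, sum over $k<N$, and use $F(u_N)\ge\inf F$.
\end{proof}

\section{Proof of Corollary~\ref{cor:inner}}\label{app:inner}

\begin{proof}
By \eqref{eq:key} with $y=x$, Lemma~\ref{lem:sgd} applies to $F=\cL_\zeta(x,\cdot)$ with $F'=h$ and $\Lambda=K'$. The estimator $1-w_\eta$ is unbiased, so $b=0$, and \eqref{eq:var} allows $V=R_2$. Hence
\[
\E_{\tilde\eta}\,h(\tilde\eta)^2\le\frac{2\widehat\Delta}{\alpha D}+K'\alpha R_2\le2\tilde\eps^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Condition on the past before outer step $t$, and form $w_\eta$ and $h$ at $(x_t,\zeta)$. Then $\hat g_t=w_{\tilde\eta}\nabla\ell(x_t;\xi)$, with $\xi$ independent of $(\zeta,\tilde\eta)$. By \eqref{eq:bias}, Jensen's inequality and \eqref{eq:inner},
\[
\big\|\E_{\zeta,\tilde\eta,\xi}\,\hat g_t-\nabla\Phi(x_t)\big\|^2\le G^2\,\E_{\zeta,\tilde\eta}\,h(\tilde\eta)^2\le2\eps^2 .
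\]
By \eqref{eq:var}, we have $\E_\xi w_\eta^2\le R_2+(1-h(\eta))^2\le R_2+2+2h(\eta)^2$ for every $\eta$. Since $\|\hat g_t\|\le Gw_{\tilde\eta}$,
\[
\E_{\zeta,\tilde\eta,\xi}\|\hat g_t\|^2\le G^2(R_2+2)+4\eps^2\le\frac{R_1}4+4\eps^2 .
\]
By \eqref{eq:descent}, Lemma~\ref{lem:sgd} therefore applies to $F=\Phi$ with $\Lambda=K$, $b^2=2\eps^2$ and $V=R_1/4+4\eps^2$. The choices of $\gamma$ and $T$ give $K\gamma\le1/24$, $K\gamma R_1\le\eps^2/2$ and $\gamma T\ge4\Delta/\eps^2$. Consequently
\[
\E\|\nabla\Phi(x_{\tilde t})\|^2\le\frac{2\Delta}{\gamma T}+2\eps^2+K\gamma\Big(\frac{R_1}4+4\eps^2\Big)
\le\Big(\frac12+2+\frac18+\frac16\Big)\eps^2<3\eps^2 .\qedhere
\]
\end{proof}

\end{document}
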